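# Simulating the prunings of any decision graph by a series–parallel graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that every acyclic decision graph with $n$ edges can be simulated by a series–parallel graph with $n^{O(1)}$ edges. Each path and each pruning of the first graph has a counterpart in the second, and the counterparts meet in a copy of the original common edge. Known methods give size $n^{O(\log n)}$. It follows that a class of experts can be written as prunings of a polynomial-size decision graph, planar or not, exactly when its deterministic communication complexity is logarithmic. The proof also gives an optimal $O(\log n)$-bit protocol for the clique versus independent set problem on comparability graphs. We show that no such simulation exists for general dynamic programs.

## 1. Introduction

A standard way to improve a large decision tree is to prune it. An on-line learner need not commit to a single pruning. It can treat every pruning as an expert, and a recursion over the tree keeps track of all their weights at once [8,18].

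Takimoto and Warmuth [17] carried this method over to directed acyclic graphs (dags). An instance is now a path from the source to the sink. A pruning is a set of edges that meets every such path exactly once, and it predicts with the value at the common edge. Their algorithms take time linear in the graph for planar dags, and time linear in the instance for series–parallel dags. Both go through the planar dual, in which prunings turn into paths. They leave open how to extend the method to non-planar dags, and how to obtain planar or series–parallel dags in the first place. Behind both problems lies the question of how much is lost by insisting on planarity.

The step from trees to series–parallel dags is a large one. A tree with $n$ edges distinguishes at most $n$ instances, whereas $n/2$ pairs of parallel edges in series distinguish $2^{n/2}$. In this paper we show that the further steps, to planar dags and to arbitrary dags, gain only a polynomial in size. From any decision dag $G$ we construct, in randomized polynomial time, a series–parallel dag $H$ whose prunings include a faithful copy of every pruning of $G$. A path of length $\ell$ becomes a path of length $\ell^{O(1)}$. In particular, every decision dag has a substitute for the planar dual, of polynomial size.

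This is a theorem about what the graphs can represent. The dag $H$ generally has many additional prunings, and summing over the prunings of $G$ alone is #P-hard [13]. The algorithm of [17], run on $H$, competes with every pruning of $G$ up to an additive term polynomial in $n$. This does not improve on the loss bound of the specialist algorithm of Freund et al. [5].

What the theorem settles is the reach of the method. Suppose that one player holds an instance, another holds an expert, and they want to compute the expert's prediction. We show that the smallest decision dag containing a given class of experts has size $2^{\Theta(b)}$, where $b$ is the number of bits the players must exchange. So lower bounds on communication apply to all decision dags. We use this to prove that general dynamic programs, such as those used for on-line learning by Rahmanian and Warmuth [14], can be superpolynomially smaller than any decision dag.

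The heart of the proof is a deterministic protocol that finds the common edge of a path and a pruning with $O(\log n)$ bits. Binary search needs $O(\log^2 n)$ bits, and neither the graph nor the uniqueness of the common edge is enough by itself to do much better. Karchmer and Wigderson [9] proved that $\Omega(\log^2 n)$ bits are needed for paths and arbitrary cuts. For arbitrary families of sets that meet exactly once, $(\log n)^{2-o(1)}$ bits may be needed [1,6].

The closest earlier work is that of Yannakakis [19]. He gave an $O(\log^2 n)$ protocol for deciding whether a clique meets an independent set. For comparability graphs he obtained $O(\log n)$ with an unambiguous nondeterministic protocol. To our knowledge, no deterministic logarithmic bound was known for these graphs. Such bounds are known for the median problem [11], and for hereditary classes in which every graph has two linear-size sets that are completely joined or completely unjoined (see [3]). Comparability graphs lack this property [4].

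We now sketch the protocol. Binary search is wasteful because each probe names a node of the path. Any node that lies between two nearby nodes of the path in the reachability order is almost as useful. If there are many such nodes, one of them can be named cheaply. If there are few, then locating the common edge there eliminates most of the graph. We balance the two cases by doubling a step size, as in unbounded search [2].

Section 2 defines simulation, and Section 3 recalls the connection between series–parallel dags and protocols. Section 4 examines binary search and introduces the cheaper probes. Section 5 proves the main theorem. In Section 6 we characterize the classes of experts that fit into a small dag. Section 7 treats cuts and dynamic programs.

## 2. Simulation of a decision dag

A *decision dag* $G=(V,E)$ is an acyclic directed graph with a source $\mathtt s$ and a sink $\mathtt t\ne\mathtt s$, in which every node lies on an $\mathtt s$–$\mathtt t$ path. Parallel edges are allowed. The *size* of $G$ is $n=|E|$, so $|V|\le n+1$. A *path* of $G$ means an $\mathtt s$–$\mathtt t$ path, viewed as a set of edges. A *pruning* is a set $R\subseteq E$ that has exactly one edge, written $e_{R\cap P}$, in common with each path $P$. All logarithms written $\log$ are binary.

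A dag is *series–parallel* if it is built from single edges by series and parallel compositions. A series composition identifies the sink of each component with the source of the next. A parallel composition identifies all the sources and all the sinks. Series–parallel dags are planar.

Write $u\preceq v$ if $v$ is reachable from $u$, allowing $u=v$, and let

$$[u,v]=\{z\in V: u\preceq z\preceq v\}.$$

A set $D\subseteq V$ is *closed* if $\mathtt s\in D$, $\mathtt t\notin D$, and $u\preceq v\in D$ implies $u\in D$. The following description of prunings is standard.

**Proposition 1.** *A set of edges is a pruning if and only if it is the set of edges leaving a closed set.*

**Proof.** A path leaves a closed set once and never returns. This proves one direction.

Conversely, let $R$ be a pruning and fix a node $v$. All routes from $\mathtt s$ to $v$ contain the same number of edges of $R$, because they can be completed by the same route from $v$ to $\mathtt t$. This number is 0 or 1. It is 0 at $\mathtt s$ and 1 at $\mathtt t$. It increases along the edges of $R$ and is constant along all other edges. Hence the nodes where it is 0 form a closed set, and the edges leaving this set are those of $R$. □

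We denote this closed set by $D_R$.

**Definition 2.** A decision dag $H$ *simulates* $G$ if there are a labeling $\varphi$ of the edges of $H$ by edges of $G$, a map $P\mapsto P'$ from paths of $G$ to paths of $H$, and a map $R\mapsto R'$ from prunings of $G$ to prunings of $H$, such that

$$\varphi(e_{R'\cap P'})=e_{R\cap P}\qquad\text{for all }P\text{ and }R.$$

Give each edge $e$ of $H$ the predictor of $\varphi(e)$. Then $R'$ predicts on $P'$ exactly as $R$ predicts on $P$, and the same holds for convex combinations of prunings. So a learner that competes with the prunings of $H$ also competes with those of $G$. Note that the branch taken by $P'$ at a node of $H$ may depend on all of $P$.

## 3. Series–parallel dags from protocols

A deterministic *protocol* for two players, Alice and Bob, is a finite rooted tree with an output at each leaf. Each internal node belongs to one player, whose input determines the child to be visited next. A choice among $d$ children costs $\lceil\log d\rceil$ bits. The cost of the protocol is the largest total cost from the root to a leaf. A protocol of cost $b$ has at most $2^b$ leaves.

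We turn a protocol into a series–parallel dag as follows. Each leaf becomes an edge, each node of Alice becomes a parallel composition, and each node of Bob becomes a series composition. This is the correspondence of Karchmer and Wigderson [9] between protocols and formulas, stated for dags.

**Proposition 3.** *For an input $x$ of Alice, let $P_x$ be the set of leaves that can be reached when she follows $x$ and Bob moves arbitrarily. Define $R_y$ symmetrically for an input $y$ of Bob. Then $P_x$ is a path, $R_y$ is a pruning, and their common edge is the leaf reached on $(x,y)$.*

**Proof.** We use induction on the tree, the case of a leaf being trivial. If the root belongs to Alice, then $P_x$ is a path of one component and $R_y$ is a union of one pruning from each component. These are a path and a pruning of the parallel composition.

If the root belongs to Bob, then $P_x$ is a union of one path from each component and $R_y$ is a pruning of one component. These are a path and a pruning of the series composition.

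Finally, the leaf reached on $(x,y)$ belongs to both sets. □

In the *crossing problem* for $G$, Alice holds a path $P$, Bob holds a pruning $R$, and the output must be the *crossing edge* $e_{R\cap P}$. By Proposition 3, a protocol of cost $b$ for this problem gives a series–parallel simulation of size at most $2^b$.

## 4. Inefficient direct protocol

The direct protocol is binary search. Alice names the middle node of her path, Bob says whether it lies in $D_R$, and they continue on the appropriate half. The cost is $O(\log^2 n)$, so the resulting dag has size $n^{O(\log n)}$.

To do better, we let Alice ask about nodes outside her path. A *segment* is a nonempty sequence of consecutive edges of $P$. The *volume* of a segment from $u$ to $v$ is $|[u,v]|$. It is at least 2, and it cannot increase when the segment is shortened.

Given a segment $A$ and an integer $k$, we cut $A$ into *windows of level $k$* greedily. Each window is the shortest initial segment of what remains that has volume at least $2^k$. If there is no such segment, all that remains forms the last window. The windows $W_1,\dots,W_r$ have two properties:

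- every window, except possibly $W_r$, has volume at least $2^k$;
- a segment inside a window that avoids the window's last edge has volume less than $2^k$.

Let $W_i$ run from $y_{i-1}$ to $y_i$, and let $W_0$ be empty. Suppose that $p\preceq y_0$ and $y_r\preceq q$. A system of *probes* consists of nodes

$$z_0=p,\qquad z_i\in[y_{i-1},y_i]\quad(0<i<r),\qquad z_r=q.$$

The probes interlace with the ends of the windows:

$$z_i\preceq y_i\preceq z_{i+1}\qquad(0\le i<r).\tag{1}$$

**Lemma 4.** *Suppose that $A$ contains the crossing edge. Then $z_0\in D_R$ and $z_r\notin D_R$. If $z_i\in D_R$ and $z_j\notin D_R$, then $i<j$ and the crossing edge lies in $W_i\cdots W_j$.*

**Proof.** We have $y_0\in D_R$ and $y_r\notin D_R$. Since $D_R$ is closed, the first claim follows, and (1) gives $i<j$.

If $i\ge1$, then $y_{i-1}\preceq z_i$, so $y_{i-1}\in D_R$. If $j<r$, then $z_j\preceq y_j$, so $y_j\notin D_R$. Thus in every case $W_i\cdots W_j$ starts inside $D_R$ and ends outside it. □

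## 5. An efficient protocol for arbitrary dags

Put

$$m=\lceil\log(n+2)\rceil,\qquad \lambda=\lceil\log(|P|+1)\rceil,\qquad g_0=\lceil m/\lambda\rceil.$$

Then $|V|<2^m$, $m\ge2$ and $1\le\lambda\le m$.

Both players maintain two nodes $p,q$ and two integers $\sigma,k$. Alice privately maintains a segment $A$, some of whose edges are *marked*. The following conditions will hold between rounds.

- **(I1)** All nodes of $A$ lie in $[p,q]$. Moreover $|[p,q]|<2^\sigma$ and $k\le\sigma\le m$.
- **(I2)** At most two edges of $A$ are marked. Every segment of $A$ without a marked edge has volume less than $2^k$.

Thus $\sigma$ measures how well the two players have located the crossing edge together, and $k$ measures how well Alice has located it alone. The cost of a round will depend on the gap between the two. The protocol is shown in Fig. 1. We explain later how the probes are chosen and sent.

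```
Alice announces λ
Set (p,q) = (s,t) and σ = k = m; Alice sets A = P, with no marks
While k ≥ 2
    g = max(σ − k, g_0)
    Alice marks a middle edge of A
    Alice cuts A into windows W_1,...,W_r of level k − g and sets
        M = {0, r} ∪ {i : W_i contains a marked edge}
        J = {i in 0..r : |i − μ| ≤ 2 for some μ in M}
    Alice sends the list of probes z_i, i in J, in order, and says
        which neighbors in the list have consecutive indices
    Bob points to the neighbors z_i in D_R and z_j not in D_R
    Alice sets A = W_i ... W_j and erases all marks
    If j = i + 1                                    (near round)
        k = k − g
        Alice marks the last edge of each window in A
    Else                                            (far round)
        (p,q) = (z_{i−1}, z_{j+1}) and σ = k
Alice sends the edges of A, and Bob selects the one in R
```

Fig. 1. The protocol for the crossing problem.

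At most three edges are marked when $M$ is formed, so $|J|\le 3\cdot5+3+3=21$. Bob already knows $z_0$ and $z_r$. Hence in each round Alice sends at most 19 probes, and Bob has at most 20 choices. The indices themselves are never sent.

Proposition 3 involves arbitrary moves of Bob. We therefore analyze the protocol without assuming that he answers truthfully.

**Lemma 5.** *Whichever neighbors Bob points to, (I1) and (I2) are preserved. In a far round, $z_{i-1}$ and $z_{j+1}$ occur in the list, and the length of $A$ is at least halved. When the loop ends, $A$ has at most two edges. If Bob answers truthfully, then $A$ always contains the crossing edge.*

**Proof.** Both conditions hold initially, since $|V|<2^m$.

A near round can only shrink $A$ and lower $k$, so it preserves (I1). The new $A$ consists of one or two windows, whose last edges are marked. A segment without marks lies inside one window and avoids its last edge. Its volume is therefore less than $2^{k-g}$, which gives (I2).

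Now consider a far round. None of $i+1,\dots,j-1$ belongs to $J$, and this range is nonempty. Hence

$$M\cap\{i-1,\dots,j+1\}=\emptyset.\tag{2}$$

Since $i\in J$ and $i+1\notin J$, we have $i-2\in M$. Similarly $j+2\in M$. So $i-1$ and $j+1$ belong to $J$, and both lie strictly between $0$ and $r$.

By (2), the segment $W_{i-1}\cdots W_{j+1}$ has no marked edge. By (I2) its volume is less than $2^k$, and so

$$|[z_{i-1},z_{j+1}]|\le|[y_{i-2},y_{j+1}]|<2^k.$$

The new $A$ runs from $y_{i-1}$ to $y_j$. By (1), its nodes lie in $[z_{i-1},z_{j+1}]$. This proves (I1) with $\sigma=k$, and it proves (I2) with no marks. The new $A$ avoids the middle edge of the old one, so it is at most half as long.

The loop can end only after a near round whose windows have level at most 1. Such windows are single edges, so then $|A|\le2$. The last assertion follows from Lemma 4. □

**Lemma 6.** *Whichever neighbors Bob points to, there are at most $2\lambda$ rounds, and the sum of $g$ over all rounds is at most $5m$.*

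**Proof.** A near round lowers $k$ by $g\ge m/\lambda$, so there are at most $\lambda$ near rounds. A far round at least halves the nonempty segment $A$, and $|P|<2^\lambda$. So there are at most $\lambda$ far rounds.

At the start of each round $2\le k\le\sigma\le m$, and hence $g\le m$. The near rounds before the last one lower $k$ by less than $m$ in total. Thus the near rounds contribute at most $2m$ to the sum.

In a far round $g\le(\sigma-k)+g_0$, and $\sigma$ drops by $\sigma-k$. Since $\sigma$ never increases and stays positive, the far rounds contribute at most $m+\lambda g_0\le3m$. □

It remains to send a probe with $O(g)$ bits on average. A *table* contains one infinite sequence of elements of $[p,q]$ for each round number up to $2m$, each slot $1,\dots,19$, and each pair $p\preceq q$. The probes sent in a round use distinct slots. Alice takes for $z_i$ the first entry of the appropriate sequence that lies in $[y_{i-1},y_i]$. She sends its position $\nu\ge1$ in a prefix code with at most $2\log\nu+1$ bits.

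Call a table *good* for $P$ if, whichever neighbors Bob points to, the product of all positions sent is at most $2^{200m}$. In a *random* table all entries are independent, and each is uniform in its interval $[p,q]$.

**Lemma 7.** *For each path $P$, a random table is good for $P$ with probability at least $3/4$.*

**Proof.** Fix $\beta\in\{1,\dots,20\}^{2m}$. Let Bob point in round $\tau$ to the $\beta_\tau$th pair of neighbors, or to the last pair if there are fewer.

Consider one probe, and condition on all sequences inspected before it. This determines $p,q,\sigma,k,g$ and the window. The sequence about to be inspected is independent of the conditioning.

The window is not the last one, so it has volume at least $2^{k-g}$. By (I1), its interval is contained in $[p,q]$. Each entry therefore succeeds with probability at least

$$2^{k-g-\sigma}\ge2^{-2g}.$$

Thus the conditional expectation of $\nu\,2^{-2g}$ is at most 1. There are at most $38m$ probes, so by repeated conditioning the product $X$ of these quantities satisfies $\mathbf E X\le1$.

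By Lemma 6, the product of the positions is at most

$$X\cdot2^{2\cdot19\cdot5m}=X\cdot2^{190m}.$$

By Markov's inequality, this exceeds $2^{200m}$ with probability at most $2^{-10m}$. Every behavior of Bob arises from some $\beta$, and there are $20^{2m}<2^{9m}$ choices of $\beta$. So the table fails to be good with probability at most $2^{-m}\le1/4$. □

We remove the randomness by fixing a short list of tables, in the manner of Newman [12].

**Theorem 8.** *For every decision dag of size $n\ge2$, the crossing problem has a deterministic protocol of cost $O(\log n)$.*

**Proof.** Draw $n$ independent tables. There are at most $2^n$ paths. By Lemma 7, with probability at least $1-2^n4^{-n}=1-2^{-n}$, every path has a good table. Fix such a list of tables.

Alice announces the first table that is good for $P$, and the players follow Fig. 1. By Lemma 5 the output is correct. The positions take at most $2\cdot200m+38m$ bits. The number of the table, the value $\lambda$ and the final edges take $O(m)$ bits. Everything else takes $O(1)$ bits per round, and there are at most $2m$ rounds. □

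We can now state the main result.

**Theorem 9.** *Every decision dag $G$ of size $n$ is simulated by a series–parallel dag $H$ of size $n^{O(1)}$, with $|P'|=O(|P|^9)$ for every path $P$. A randomized polynomial-time algorithm constructs such an $H$ with probability at least $1-2^{-n}$. The maps $P\mapsto P'$ and $R\mapsto R'$ can then be computed in polynomial time.*

**Proof.** The case $n=1$ is trivial. Otherwise draw the tables as in Theorem 8. Only the first $2^{200m}$ entries of each sequence are needed, so the tables have polynomial size.

The variables $p,q,\sigma,k$ can be computed from the messages. We can therefore build the protocol tree by listing all message sequences within the $O(m)$ bit bound. A sequence that is malformed or exceeds the bound ends in a leaf with an arbitrary label. When Bob's rule gives no unique answer, he takes the first choice. Neither event occurs when both players follow the protocol.

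Proposition 3 turns this tree into the required $H$. The edges of $P'$ correspond to the possible sequences of moves of Bob against $P$. By Lemmas 5 and 6,

$$|P'|\le2\cdot20^{2\lambda}\le2\cdot2^{9\lambda}\le2(2|P|)^9.$$

We can test whether a table is good for $P$ by running through all these sequences of moves. So the moves of both players, and hence $P'$ and $R'$, are computable in polynomial time. □

For on-line prediction, consider the square loss or the relative-entropy loss. On a series–parallel dag with $N$ prunings, the weighted average algorithm with equal initial weights loses at most $O(\ln N)$ more than the best pruning. It can be implemented with a number of arithmetic operations per trial that is linear in the instance [17]. Run on $H$, it therefore loses at most $n^{O(1)}$ more than the best pruning of $G$, for any number of trials. Once $P'$ has been computed, a trial takes $O(|P|^9)$ operations.

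## 6. Classes of experts that fit into a decision dag

The players in Proposition 3 can be interchanged. Doing so in the proof of Theorem 9 extends the duality of [17] to all dags, with an embedding in place of a bijection.

**Corollary 10.** *For every decision dag $G$ of size $n$ there is a series–parallel dag of size $n^{O(1)}$, with edges labeled by edges of $G$, that has a path $R^*$ for each pruning $R$ of $G$ and a pruning $P^*$ for each path $P$ of $G$. The common edge of $R^*$ and $P^*$ has label $e_{R\cap P}$.*

Next, let $X$ be a finite set of instances and $C$ a finite set of experts. Let $F(x,c)$ be the prediction of expert $c$ on instance $x$. A decision dag *represents* $F$ if there are edge values $\xi(e)$, a path $P_x$ for each instance, and a pruning $R_c$ for each expert, such that

$$F(x,c)=\xi(e_{R_c\cap P_x}).$$

Let $\mathrm{dag}(F)$ be the least size of such a dag, and let $\mathrm{sp}(F)$ be the least size of a series–parallel one. The least size of a planar one lies between the two. Let $\mathrm{cc}(F)$ be the least cost of a protocol that outputs $F(x,c)$ when Alice holds $x$ and Bob holds $c$.

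**Theorem 11.** *There is an absolute constant $K$ such that, for every $F$,*

$$\log\mathrm{dag}(F)\le\log\mathrm{sp}(F)\le\mathrm{cc}(F)\le K\log\mathrm{dag}(F).$$

*The same inequalities hold if experts are represented by paths and instances by prunings.*

**Proof.** The first inequality is trivial, and the second follows from Proposition 3. For the third, take a smallest dag representing $F$. If it has one edge, then $F$ is constant. Otherwise the players apply Theorem 8 to $P_x$ and $R_c$, and output the value of the crossing edge. The last assertion follows by interchanging the players. □

In the *clique versus independent set* problem for an undirected graph, Alice holds a clique and Bob holds an independent set. They must decide whether the two sets meet. The *comparability graph* of a partial order joins every two comparable elements.

**Corollary 12.** *On comparability graphs with $n$ nodes, and on their complements, the clique versus independent set problem has deterministic communication complexity $O(\log n)$. This is optimal.*

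**Proof.** Add a least element $\mathtt s$ and a greatest element $\mathtt t$ to the order. Form the dag with an edge $(u,v)$ whenever $u\prec v$. It has $O(n^2)$ edges.

Alice's clique is a chain, and so it determines a path. Bob's independent set $I$ is an antichain. Let $D$ consist of $\mathtt s$ and all elements that are at most some member of $I$. This set is closed.

By Theorem 8, the players can find the last node $u$ of the path that lies in $D$. If the clique contains a member $v$ of $I$, then $u=v$, because no element above $v$ lies in $D$. So Bob only has to say whether $u\in I$.

For the complementary graph, interchange the players. On the edgeless graph the problem includes testing two of the $n$ nodes for equality, which needs at least $\log n$ bits [11]. □

## 7. Limits of the simulation

We first relax the requirement that a pruning meet each path only once. Call a set of edges a *$c$-cut* if it meets every path at least once and at most $c$ times. The next theorem interpolates between Theorem 8 and the bound of Karchmer and Wigderson.

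**Theorem 13.** *For $c\ge3$, a common edge of a path and a $c$-cut can be found with $O(\log c\,\log n)$ bits. For every $w\ge c$ there is a dag of size at most $w^3$ on which $\Omega(\log c\,\log w)$ bits are necessary.*

**Proof.** Let $C$ be Bob's cut. Let $\rho(v)$ be the largest number of edges of $C$ on a route from $\mathtt s$ to $v$. This function never decreases along an edge, and it strictly increases along edges of $C$. For $0\le j<\rho(\mathtt t)$, the set $\{v:\rho(v)\le j\}$ is closed. Let $(u_j,v_j)$ be the edge on which Alice's path leaves it, and put $v_{-1}=\mathtt s$. Bob can learn any one of these edges by Theorem 8.

Let $U$ be the set of nodes reachable from $\mathtt s$ without using $C$. Then $v_{-1}\in U$. The last $v_j$ is not in $U$, since $\rho$ is constant from there to $\mathtt t$ and $\mathtt t\notin U$. Binary search, with $O(\log c)$ runs of the protocol, finds $j$ with $v_{j-1}\in U$ and $v_j\notin U$.

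These two nodes differ, so $u_j$ is at or after $v_{j-1}$ on the path. Between $v_{j-1}$ and $u_j$ we have $\rho=j$, and so the path uses no edge of $C$ there. Hence $u_j\in U$, and therefore $(u_j,v_j)\in C$.

For the lower bound we use the fork game. The players hold $x,y\in\{1,\dots,w\}^\ell$, with the conventions $x_0=y_0$ and $x_{\ell+1}\ne y_{\ell+1}$. They must find $i$ with $x_i=y_i$ and $x_{i+1}\ne y_{i+1}$. Grigni and Sipser [7] (see also [11]) proved that this takes $\Omega(\log\ell\,\log w)$ bits.

Take $\ell=c-1$ layers of $w$ nodes between $\mathtt s$ and $\mathtt t$, and join consecutive layers completely. Alice uses the path through $x$. Bob uses the edges leaving $\{\mathtt s,y_1,\dots,y_\ell\}$, which form a $c$-cut. A common edge solves the fork game. □

Next we keep the unique intersections and drop the graph. An *exact system* consists of two families $\mathcal P$ and $\mathcal R$ of subsets of a set $E$, such that $|P\cap R|=1$ for all $P\in\mathcal P$ and $R\in\mathcal R$. This is the setting in which the specialist algorithm applies, and Definition 2 extends to it without change.

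A *dynamic program* for the system is a circuit of binary additions and multiplications that computes

$$Z=\sum_{R\in\mathcal R}w_R\prod_{e\in R}v_e$$

for some positive initial weights $w_R$. The total weight of the experts containing $e$ is $Z-Z|_{v_e=0}$. So a small dynamic program is enough to maintain all the weights implicitly.

We need two known results. The *depth* of a Boolean function is the least depth of a decision tree that computes it by querying single variables.

**Theorem 14** (Savický [16]; see also [10]). *For every $d$ there is a Boolean function of $4^d$ variables with depth $4^d$ whose domain can be partitioned into subcubes, each fixing at most $3^d$ variables, on each of which the function is constant.*

**Theorem 15** (Raz and McKenzie [15]; Göös, Pitassi and Watson [6]). *Let $f$ be a Boolean function of $N$ variables with depth $\Delta$. One player holds $N$ arrays of $N^{20}$ bits, and the other holds one address in each array. Computing $f$ on the addressed bits requires $\Omega(\Delta\log N)$ bits of communication.*

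**Theorem 16.** *For infinitely many $n$ there is an exact system that has a dynamic program of size at most $n$, but such that every decision dag simulating it has size $n^{\Omega((\log n)^{1/5})}$.*

**Proof.** Take the function $f$ and the partition of Theorem 14. Put

$$a=4^d,\qquad c=3^d,\qquad r=\lceil a/c\rceil,\qquad N=ra,\qquad B=N^{20}.$$

An instance $y$ consists of $r$ blocks. Each block has one array of $B$ bits for each of the $a$ variables of $f$.

A *certificate* is a subcube $Q$ of the partition, together with an address for each variable that $Q$ fixes. It *holds* in a block if the addressed bits have the values prescribed by $Q$. The partition has at most $2^c$ subcubes, so there are at most $(2B)^c$ certificates. Let $E$ be the set of $r$-tuples of certificates. Let $P_y$ consist of the tuples whose $i$th certificate holds in block $i$ of $y$, for every $i$.

For a tuple $\kappa$ of length $r$, put $Z_\kappa=v_\kappa$. For a shorter tuple, put

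$$Z_\kappa=\sum_{\alpha\in\{1,\dots,B\}^a}\ \prod_Q Z_{\kappa,(Q,\alpha)},\tag{3}$$

where $(Q,\alpha)$ is the certificate formed by $Q$ and the relevant entries of $\alpha$. Let $Z$ be the polynomial of the empty tuple. The factors in (3) have disjoint sets of variables, so $Z$ is multilinear. Let $\mathcal R$ be the family of its monomials.

For a given block and a given $\alpha$, exactly one certificate $(Q,\alpha)$ holds. By induction on (3), each $R\in\mathcal R$ meets each $P_y$ exactly once. The recursion uses $O\big(r(2B)^{cr}B^a2^c\big)$ gates. Since $cr\le2a$, we can take $n=2^{\Theta(a\log a)}$.

Now fix address vectors $\alpha_1,\dots,\alpha_r$. Choosing $\alpha_i$ at every gate of the $i$th stage of (3) gives a member of $\mathcal R$. Its common element with $P_y$ determines the value of $f$ on the addressed bits of every block. Hence any simulating dag represents the exclusive-or $F$ of these $r$ values.

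The exclusive-or of $r$ disjoint copies of $f$ has depth $N$, because an adversary can keep each copy undetermined until its last variable is queried. Theorem 15 gives $\mathrm{cc}(F)=\Omega(N\log N)=\Omega(r\log n)$. By Theorem 11, the dag has size $n^{\Omega(r)}$.

Finally, $r\ge a^{\log_4(4/3)}$ and $\log_4(4/3)>1/5$. So $r\ge(\log n)^{1/5}$ for large $d$. □

## 8. Concluding remarks

Series–parallel dags, planar dags and arbitrary dags represent the same classes of experts, up to a polynomial in size. This holds whether the experts are prunings or paths, and the common measure is deterministic communication complexity. Trees can be exponentially larger, and general dynamic programs can be superpolynomially smaller.

We made no attempt to optimize the exponent in Theorem 9, and it is far too large for practical use. We do not know the best exponent, or whether the tables can be constructed deterministically in polynomial time. We also do not know whether a polynomial-size simulation can keep the logarithm of the number of prunings polynomial in its original value. Such a simulation would preserve the loss bound, up to a polynomial, even on long and narrow dags.

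## References

[1] A. Ambainis, M. Kokainis, R. Kothari, Nearly optimal separations between communication (or query) complexity and partitions, in: Proc. 31st Conf. on Computational Complexity, 2016.

[2] J.L. Bentley, A.C. Yao, An almost optimal algorithm for unbounded searching, Inform. Process. Lett. 5 (1976) 82–87.

[3] N. Bousquet, A. Lagoutte, S. Thomassé, Clique versus independent set, European J. Combin. 40 (2014) 73–92.

[4] J. Fox, A bipartite analogue of Dilworth's theorem, Order 23 (2006) 197–209.

[5] Y. Freund, R.E. Schapire, Y. Singer, M.K. Warmuth, Using and combining predictors that specialize, in: Proc. 29th ACM Symp. on Theory of Computing, 1997, pp. 334–343.

[6] M. Göös, T. Pitassi, T. Watson, Deterministic communication vs. partition number, SIAM J. Comput. 47 (2018) 2435–2450.

[7] M. Grigni, M. Sipser, Monotone separation of logarithmic space from logarithmic depth, J. Comput. System Sci. 50 (1995) 433–437.

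[8] D.P. Helmbold, R.E. Schapire, Predicting nearly as well as the best pruning of a decision tree, Mach. Learning 27 (1997) 51–68.

[9] M. Karchmer, A. Wigderson, Monotone circuits for connectivity require super-logarithmic depth, SIAM J. Discrete Math. 3 (1990) 255–265.

[10] R. Kothari, D. Racicot-Desloges, M. Santha, Separating decision tree complexity from subcube partition complexity, in: Proc. APPROX/RANDOM, 2015, pp. 915–930.

[11] E. Kushilevitz, N. Nisan, Communication Complexity, Cambridge University Press, Cambridge, 1997.

[12] I. Newman, Private vs. common random bits in communication complexity, Inform. Process. Lett. 39 (1991) 67–71.

[13] J.S. Provan, M.O. Ball, The complexity of counting cuts and of computing the probability that a graph is connected, SIAM J. Comput. 12 (1983) 777–788.

[14] H. Rahmanian, M.K. Warmuth, Online dynamic programming, Adv. Neural Inform. Process. Systems 30 (2017).

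[15] R. Raz, P. McKenzie, Separation of the monotone NC hierarchy, Combinatorica 19 (1999) 403–435.

[16] P. Savický, On determinism versus unambiguous nondeterminism for decision trees, Electronic Colloquium on Computational Complexity, Report TR02-009, 2002.

[17] E. Takimoto, M.K. Warmuth, Predicting nearly as well as the best pruning of a planar decision graph, Theoret. Comput. Sci. 288 (2002) 217–235.

[18] F. Willems, Y. Shtarkov, T. Tjalkens, The context tree weighting method: basic properties, IEEE Trans. Inform. Theory 41 (1995) 653–664.

[19] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991) 441–466.
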